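\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ols}{\widehat\theta^{\mathrm{OLS}}}
\newcommand{\ind}{\mathbf{1}}

\title{\Large\bf Inference robust to outliers up to the sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how many outliers are compatible with least squares inference on a regression coefficient. An adversary may rewrite the outcome and all $K$ regressors of $m$ out of $n$ observations. In the Gaussian linear model with $n-K\to\infty$, an asymptotically normal estimator with the OLS variance exists if and only if
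\[m=o\left(\frac{\sqrt{n-K}}{\log(en/(n-K))}\right).\]
The threshold is therefore $\sqrt n$ even when $K$ is a fixed fraction of $n$. Our estimator is the midpoint of a horizontal chord of a penalized least squares profile. Its guarantee extends to arbitrary control variables under a symmetry condition. When $K/n$ stays away from $1$, slightly more than four moments suffice, and for Gaussian regressors with unknown covariance the estimator can be computed in polynomial time. Consistent standard errors are provided.
\end{abstract}

\section{Introduction}

Consider $n$ observations of an outcome and of $K<n$ regressors which obey
\begin{equation}\label{model}
y_i=x_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
We call this the clean sample. The statistician receives a version of it in which up to $m$ observations, the outliers, have been replaced by arbitrary values. She wants tests and confidence intervals for a coefficient that are asymptotically as precise as those which ordinary least squares (OLS) would deliver on the clean sample.

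\citet{B19} achieves this for fixed $K$, with a square-root lasso that gives each observation its own intercept. His main theorem requires $p\lambda_0\norm{X}_\infty\sqrt n=o_P(1)$, where $p$ is the probability of an outlier and the penalty level $\lambda_0$ is at least of the order of the largest standardized error.

Three questions remain. First, the number of outliers allowed depends on the tails. It is $o(\sqrt n/\log n)$ for Gaussian regressors and errors, but only $o(n^{1/10})$ if both are Student with five degrees of freedom. Second, an outlier with extreme regressors can by itself violate the condition. Third, many regressions include so many controls that $K$ is comparable to $n$, and there is no reason for their coefficients to be sparse.

We address the three questions together. Write
\[N=n-K,\qquad \ell=\log(en/N).\]
We construct an estimator which is asymptotically equivalent to OLS on the clean sample as soon as
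\begin{equation}\label{threshold}
m=o(\sqrt N/\ell).
\end{equation}
The outliers are unrestricted, and so are the coefficients of the controls. Either the errors or the innovations of the regressor of interest must be symmetric. In both examples above, the tolerance rises to $o(\sqrt n)$. We then prove that no estimator can go beyond \eqref{threshold} in the Gaussian model, so the factor $\ell$ is a real cost of having few degrees of freedom. A finite-sample bound, which needs no symmetry, shows that the procedure also delivers Beyhum's conclusion under his conditions. Finally, we give a polynomial-time algorithm under a further condition on the design. We do not have such an algorithm when $K/n\to1$.

\textbf{Related literature.} The closest work is on inference with outliers. \citet{B20} extends his result to many controls with sparse coefficients. In his Gaussian example, the number of outliers is again $o(\sqrt n/\log n)$. \citet{XGL} allow a constant fraction of outliers, provided that they affect only the errors, are independent of the regressors, and $K^2/n$ is small. \citet{LG} show that intervals which adapt to an unknown, possibly constant, fraction of arbitrary outliers must be very wide. For fixed $K$, the critical role of $\sqrt n$ outliers is familiar from the theory of shrinking neighborhoods \citep{R94}. Without outliers, inference with $K$ proportional to $n$ is developed by \citet{CJN}. We know of no earlier result which obtains the OLS variance under arbitrary outliers with proportionally many non-sparse controls, or which identifies the threshold \eqref{threshold}.

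A second literature bounds the error on the whole vector $\beta$. The minimax rate under Huber contamination is $\sqrt{K/n}+p$ \citep{G20}. For tractable estimators, see \citet{DT}, \citet{PJL} and \citet{ABCS}. When $K$ is proportional to $n$, this rate does not tend to zero, whereas we need precision $o(n^{-1/2})$ on one coordinate. \citet{RH} and \citet{AFN} study how much OLS moves when observations are deleted. Our adversary can also insert observations.

Several ingredients are borrowed. Concave penalties on individual intercepts were studied by \citet{SO}, and our penalty is that of \citet{Z10}. A bounded loss with a growing cap appears in \citet{SMZ}. Comparing two robust sums of squares in order to estimate an inner product goes back to \citet{GK}, and rounding preliminary estimates is a device of Le Cam. Our contribution is to apply this comparison to a loss from which the controls have been profiled out, and to control it through a concavity property that holds for every design. The sources of the lower bound and of the algorithm are given where they are used.

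\textbf{Notations.} We write $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ for entrywise norms, $\norm{\cdot}_\op$ for the operator norm and $\preceq$ for the semidefinite order. Sets used as subscripts select entries, rows or blocks. The matrix $M_Z$ projects on the orthogonal complement of the columns of $Z$. The residual sum of squares of the regression of $z$ on $Z$, after the rows in $S$ are deleted, is $\RSS_S(z|Z)$. The letters $C,c,c'$ denote positive constants that may change from line to line, and w.p.a.\ 1 stands for ``with probability approaching one''.

\section{Linear regression with many regressors}

\subsection{Framework}

All distributions and parameters, as well as $K$ and $m$, may depend on $n$. The clean design $X$ has rank $K$ w.p.a.\ 1. We split it as $X=(d,W)$, where $d\in\R^n$ is the regressor of interest, and we write $\beta=(\theta,\gamma^\top)^\top$. Any linear combination of the coefficients can be brought to this form. Let
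\[M=M_W,\qquad V=\norm{Md}_2^2,\qquad \ols=d^\top My/V.\]
The estimator $\ols$ uses the clean sample and is infeasible. Its usual variance is $\sigma^2/V$.

Observed quantities carry a star. We only assume that, w.p.a.\ 1, $(x_i^*,y_i^*)\neq(x_i,y_i)$ for at most $m$ indices, where the bound $m$ is known. The indices and the new values may depend on the entire clean sample. Contamination with probability $p$ is covered whenever $np=o(m)$.

\subsection{Estimation procedure}

For $\tau>0$ and $b\ge2$, let
\[\pen(x)=2\int_0^{|x|}(\tau-u/b)_+\,du.\]
This penalty behaves like $2\tau|x|$ near zero and equals $b\tau^2$ for $|x|\ge b\tau$. The minimum $\rho(r)=\min_x\{(r-x)^2+\pen(x)\}$ is attained at
\begin{equation}\label{firm}
\Theta(r)=\mathrm{sign}(r)\min\Big\{|r|,\ \frac{b}{b-1}(|r|-\tau)_+\Big\}.
\end{equation}
Hence $\rho(r)=r^2$ for $|r|\le\tau$, $\rho'(r)=2(r-\Theta(r))$, and $\min(r^2,\tau^2)\le\rho(r)\le\min(r^2,b\tau^2)$. Define the profile
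\[
\phi^*(t)=\min_{\gamma',\,\alpha}\Big\{\norm{y^*-td^*-W^*\gamma'-\alpha}_2^2+\sum_{i=1}^n\pen(\alpha_i)\Big\}
=\min_{\gamma'}\sum_{i=1}^n\rho\big((y^*-td^*-W^*\gamma')_i\big).
\]
Minima of this kind are attained, because the objective is nonnegative and is quadratic on each of finitely many polyhedra. Let $\phi$ be the same function computed on the clean sample. An outlier changes one term of the last sum, so
\begin{equation}\label{sens}
\sup_t|\phi^*(t)-\phi(t)|\le mb\tau^2 .
\end{equation}

A small uniform perturbation can move the minimizer of a parabola by the square root of its size. It moves the midpoint of a long horizontal chord only in proportion to its size. We therefore fix a half-length $a>0$ and a tolerance $\Delta=20mb\tau^2$. We choose any $t_0$, and then any $\widehat\theta$, such that
\begin{equation}\label{est}
\phi^*(t_0)\le\min_t\phi^*(t)+\Delta,\qquad |\widehat\theta-t_0|\le a,\qquad
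|\phi^*(\widehat\theta+a)-\phi^*(\widehat\theta-a)|\le\Delta .
\end{equation}
Such a $\widehat\theta$ exists. Indeed, the continuous function $\delta^*(t)=\phi^*(t+a)-\phi^*(t-a)$ is at most $\Delta$ at $t_0-a$ and at least $-\Delta$ at $t_0+a$. The standard error is read from the same profile:
\begin{equation}\label{se}
\widehat\sigma^2=\frac{\phi^*(\widehat\theta)}{N},\qquad
\widehat V=\frac{\phi^*(\widehat\theta+a)-2\phi^*(\widehat\theta)+\phi^*(\widehat\theta-a)}{2a^2}.
\end{equation}

It remains to choose $\tau$ and $a$. Compute the trimmed scales
\[\Big(\frac1N\min_{|S|\le m}\RSS_S(y^*|X^*)\Big)^{1/2},\qquad \Big(\frac1N\min_{|S|\le m}\RSS_S(d^*|W^*)\Big)^{1/2},\]
and round them down to integer powers of two, $\widetilde\sigma$ and $\widetilde s$. (A scale which vanishes is replaced by $1$.) Unless stated otherwise, $\tau=\lambda\widetilde\sigma$ and $a=\widetilde\sigma/\widetilde s$, where $\lambda$ is a penalty level.

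\subsection{Assumptions and results}

We start with the tuning parameters, which are nonrandom.

\begin{assumption}\label{tuning}
It holds that $m\ge1$, $b\ge2$, $\lambda^2/\ell\to\infty$ and $mb\lambda^2=o(\sqrt N)$.
\end{assumption}

For $m\ge1$, this can be arranged exactly when \eqref{threshold} holds. One choice is $b=\max\{2,(\sqrt N/(m\ell))^{1/3}\}$ and $\lambda^2=b\ell$. It does not depend on the tails of the data.

We say that $\xi\in\R^n$ is \emph{regular with scale $s$} if its entries are independent and centered with variance $s^2>0$, and one of the following holds for fixed constants $A$ and $q>4$:
\begin{itemize}
\item[(L)] $\E\exp(t\xi_i/s)\le\exp(At^2)$ for all $i$ and all real $t$;
\item[(H)] $\E|\xi_i/s|^q\le A$ for all $i$, and $n\le AN$.
\end{itemize}
When the definition is used conditionally, $s$, $A$ and $q$ are nonrandom. For $t>0$, we also set
\[\Psi_t(z)=\max_S\big\{\RSS_\emptyset(z|W)-\RSS_S(z|W)-t^2|S|\big\}\ \ge0 .\]
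This is the largest gain in fit from deleting observations at a price of $t^2$ each.

\begin{assumption}\label{dist}
Given $X$, the vector $\epsilon$ is regular with scale $\sigma$. Moreover, one of the following holds:
\begin{itemize}
\item[(a)] given $X$, the $\epsilon_i$ are symmetric, and with $s^2=V/N$,
\begin{equation}\label{design}
\lambda^2\Psi_{c\lambda}(d/s)=o_P(N)\quad\text{for every fixed }c>0;
\end{equation}
\item[(b)] $d=W\pi+v$ where, given $(W,\epsilon)$, the vector $v$ is regular with scale $s$ and has symmetric entries.
\end{itemize}
\end{assumption}

Case (b) allows skewed errors and puts no condition on $W$. It covers centered Gaussian regressors independent of the errors. It also covers a treatment assigned by a fair coin, with any controls that include a constant. In case (a), condition \eqref{design} says that the information about $\theta$ does not come from a few observations. The next lemma gives sufficient conditions.

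\begin{lemma}\label{suff}
Under Assumption \ref{tuning}, condition \eqref{design} holds in each of these cases:
\begin{itemize}
\item[(i)] $d=W\pi+v$, where $W$ is arbitrary and $v$ is regular given $W$;
\item[(ii)] $K$ is fixed and the $x_i$ are i.i.d.\ from a fixed law, with $\E\norm{x_i}_2^4<\infty$ and $\Sigma=\E[x_ix_i^\top]$ positive definite.
\end{itemize}
\end{lemma}

Appendix \ref{appA} contains the proof. In (i), $W$ may for instance consist of fixed effects for groups of size two. We can now state the main result.

\begin{theorem}\label{main}
Under Assumptions \ref{tuning} and \ref{dist}, whatever the outliers,
\[\frac{\sqrt V}{\sigma}\big(\widehat\theta-\ols\big)\xrightarrow{\Prob}0,\qquad
\frac{\widehat\sigma}{\sigma}\xrightarrow{\Prob}1,\qquad
\frac{\widehat V}{V}\xrightarrow{\Prob}1,\qquad
\frac{\widehat V^{1/2}}{\widehat\sigma}\big(\widehat\theta-\theta\big)\xrightarrow{d}\mathcal N(0,1).\]
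\end{theorem}

The proof is in Appendix \ref{appB}. The interval $\widehat\theta\pm1.96\,\widehat\sigma/\widehat V^{1/2}$ thus has the asymptotic level and length of the OLS interval on the clean sample. In the setting of Lemma \ref{suff}(ii) with symmetric regular errors, we can treat each coordinate in turn. This gives $\sqrt n(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma^{-1})$ for any $m=o(\sqrt n)$.

We turn to necessity. In the \emph{Gaussian model}, the $x_i$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and the $\epsilon_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $X$.

\begin{theorem}\label{lower}
Suppose that $N\to\infty$ and that $m\ell/\sqrt N$ does not tend to $0$. Then no estimator $T_n$ satisfies $\sqrt V(T_n-\theta)/\sigma\xrightarrow{d}\mathcal N(0,1)$ in the Gaussian model for every sequence of parameters $(\beta,\Sigma,\sigma)$ and every contamination of at most $m$ observations.
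\end{theorem}

This is proved in Appendix \ref{appC}. The Gaussian model satisfies Assumption \ref{dist}(b) for all parameter values. Hence \eqref{threshold} is necessary and sufficient there.

Neither the symmetry nor the prior bound $m$ can simply be removed from Theorem \ref{main}. To see this, take a single constant regressor and draw the data from $(1-p)\mathcal N(0,1)+p\mathcal N(L,1)$, where $p=1/(L\sqrt n)$, $L\to\infty$ and $L\le\log n$. This is a Gaussian sample with $\theta=0$ and $o_P(\sqrt n)$ outliers. It is also a clean sample with $\theta=n^{-1/2}$ and skewed regular errors, so no estimator is correctly centered in both cases. Furthermore, its likelihood ratio with respect to a standard normal sample has second moment at most $\exp(e^{L^2})$. An estimator which is equivalent to the sample mean on standard normal data therefore remains so here, if $L$ grows slowly enough, and inherits the bias $n^{-1/2}$. No single estimator is thus equivalent to $\ols$ for all sequences $m=o(\sqrt n)$.

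Without symmetry, the procedure can be used with a larger $\tau$. Let
\[L_y^2=\max_{S\ne\emptyset}\frac{\RSS_\emptyset(y|X)-\RSS_S(y|X)}{|S|},\qquad
L_d^2=\max_{S\ne\emptyset}\frac{\RSS_\emptyset(d|W)-\RSS_S(d|W)}{|S|}.\]
The next result is deterministic and does not use model \eqref{model}.

\begin{theorem}\label{finite}
Suppose that $X$ has rank $K$ and that there are at most $m$ outliers. Take any $b\ge2$ and $\tau,a>0$ such that $\tau\ge18(L_y+aL_d)$ and $a^2V\ge4\Delta$. Then
\[|\widehat\theta-\ols|\le\frac{\Delta}{2aV},\qquad|\widehat V-V|\le\frac{\Delta}{a^2},\qquad
\big|N\widehat\sigma^2-\norm{M_Xy}_2^2\big|\le\Delta.\]
\end{theorem}

\begin{corollary}\label{cor}
Consider the setting of \citet{B19}: $K$ is fixed, the $(x_i,\epsilon_i)$ are i.i.d.\ from a fixed law, $\Sigma$ is positive definite, $\E[x_i\epsilon_i]=0$, $\E[\epsilon_i^2|x_i]=\sigma^2>0$, and each outcome is altered with probability $p$. Suppose that $\lambda_0\ge2\sqrt n\norm{M_X\epsilon}_\infty/\norm{M_X\epsilon}_2$ w.p.a.\ 1, that $p\lambda_0\norm X_\infty\sqrt n=o_P(1)$ and, without loss of generality, that $\lambda_0\le2\sqrt n$. Estimate each coordinate with $b=2$, $m=\lfloor r_nnp\rfloor$, $\tau=r_n\lambda_0$ and $a=\lambda_0/\norm X_\infty$, where $r_n\to\infty$ slowly enough. Then $\sqrt n(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma^{-1})$, and $\widehat\sigma/\sigma$ and $\widehat V/V$ tend to $1$ in probability.
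\end{corollary}

Both statements are proved in Appendix \ref{appD}.

\section{Computation}

\subsection{Iterative algorithm}

The program which defines $\phi^*$ is not convex. We first discard observations that jointly have excessive leverage. The objective then becomes convex on a region that contains both the starting point and the solution, a mechanism also used by \citet{L17}. The screening step is in the spirit of the verifiable conditions of \citet{JN}. Related methods for robust covariance estimation are given by \citet{DHPT} and \citet{DHK}.

\begin{enumerate}
\item Maximize $\sum_i\omega_i$ over $\omega\in[0,1]^n$ and $n\times n$ matrices $H,E$. With $\Omega=\mathrm{diag}(\omega)$, the constraints are
\[(H+E)X^*=\Omega X^*,\quad H_{ij}^2\le\frac{\omega_i\omega_j}{16m^2},\quad
\begin{pmatrix}b^{1/4}\Omega&H\\H^\top&b^{1/4}\Omega\end{pmatrix}\succeq0,\quad
\begin{pmatrix}\Omega&4E\\4E^\top&\Omega\end{pmatrix}\succeq0.\]
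Keep the rows in $I=\{i:\omega_i\ge1/2\}$.
\item On these rows, compute the least absolute deviation (LAD) coefficients $\check\beta=(\check\theta,\check\gamma^\top)^\top$ of $y^*$ on $X^*$, and $\check\pi$ of $d^*$ on $W^*$. In the definitions of $\widetilde\sigma$ and $\widetilde s$, replace each minimum by the sum of the $n-m$ smallest of the $n$ squared residuals of the corresponding fit.
\item To minimize $F(\zeta)=\sum_{i\in I}\rho((z^*-Z^*\zeta)_i)$, repeat the following $\lceil b\log n\rceil$ times: set $\alpha=\Theta(z_I^*-Z_I^*\zeta)$ entrywise, and replace $\zeta$ by the OLS coefficient of $z_I^*-\alpha$ on $Z_I^*$. Run this with $(z^*,Z^*)=(y^*,X^*)$, starting from $\check\beta$. Let $t_0$ be the first coordinate of the output.
\item For $t=t_0+ja/n$ with $j$ an integer and $|j|\le2n$, run the same iteration with $(z^*,Z^*)=(y^*-td^*,W^*)$, starting from $\check\gamma-(t-\check\theta)\check\pi$. Let $\bar\phi(t)$ be the final value of $F$. Choose $\widehat\theta$ to minimize $|\bar\phi(t+a)-\bar\phi(t-a)|$ over $|j|\le n$, and use $\bar\phi$ in \eqref{se}.
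\end{enumerate}

The algorithm needs one semidefinite program, two linear programs and $O(nb\log n)$ least squares fits, where $b=o(\sqrt n)$. As is customary, we treat the convex programs as solved exactly.

\subsection{Guarantees}

\begin{assumption}\label{comp}
\begin{itemize}
\item[(i)] There are constants $\eta,\kappa>0$ such that, w.p.a.\ 1, $\sum_{i\notin S}x_ix_i^\top\succeq\kappa X^\top X$ whenever $|S|\le\eta n$.
\item[(ii)] There are matrices $H,E$ such that $(H+E)X=X$ w.p.a.\ 1, $\norm H_\op=O_P(1)$, $m\norm H_\infty=o_P(1)$ and $\norm E_\op=o_P(1)$.
\end{itemize}
\end{assumption}

Both parts concern only the clean design. Part (i) is a spreadness condition of the type used by \citet{DNS}.

\begin{lemma}\label{compsuff}
Let $1\le m=o(\sqrt n)$. Assumption \ref{comp} holds if $K$ is fixed and the $x_i$ are i.i.d.\ from a fixed law with $\Sigma$ positive definite. It also holds if the $x_i$ are i.i.d.\ $\mathcal N(0,\Sigma)$, for any positive definite $\Sigma$, and $\limsup K/n<1$.
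\end{lemma}

\begin{theorem}\label{algo}
If Assumptions \ref{tuning}, \ref{dist} and \ref{comp} hold and $b\to\infty$, then the output of the algorithm satisfies all the conclusions of Theorem \ref{main}.
\end{theorem}

Appendix \ref{appE} contains the two proofs.

\appendix

\section{The effect of deleting observations}\label{appA}

Let $\Pi_S$ be the projector on the span of the columns of $M$ indexed by $S$. Deleting a row amounts to adding its dummy variable, so
\[\RSS_S(z|W)=\norm{(M-\Pi_S)z}_2^2=\norm{Mz}_2^2-\norm{\Pi_Sz}_2^2 .\]
Thus $\Psi_t(z)=\max_S\{\norm{\Pi_Sz}_2^2-t^2|S|\}$. The vectors $Mz$ and $\Pi_Sz$ agree on $S$, which gives
\begin{equation}\label{coord}
\norm{(Mz)_S}_2\le\norm{\Pi_Sz}_2 .
\end{equation}
The inequality $\norm{z+z'}_2^2\le2\norm z_2^2+2\norm{z'}_2^2$ gives, for $|u|\le B$,
\begin{equation}\label{subadd}
\Psi_t(z+uz')\le2\Psi_{t/2}(z)+2B^2\Psi_{t/(2B)}(z').
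\end{equation}

\subsection{Two technical lemmas}

\begin{lemma}\label{regular}
Let Assumption \ref{tuning} hold, and let $\xi$ be regular with scale $1$. For every fixed $c>0$, uniformly over nonrandom matrices $W$ with $n$ rows and any number of columns,
\[\lambda^2\,\E\Psi_{c\lambda}(\xi)+n\max_i\E\big[\xi_i^4\ind\{|\xi_i|>c\lambda\}\big]=o(N).\]
Moreover, $\norm{\Pi\xi}_2^2=k+O_P(\sqrt k)$ for every nonrandom projector $\Pi$ of rank $k$.
\end{lemma}

\begin{proof}
Consider case (L). Let $\chi$ be an independent standard Gaussian vector. Then
\[\E e^{\norm{\Pi_S\xi}_2^2/(8A)}=\E e^{\xi^\top\Pi_S\chi/(2\sqrt A)}\le\E e^{\norm{\Pi_S\chi}_2^2/4}\le2^{|S|/2}.\]
Summing over $S$ yields $\E e^{\Psi_t(\xi)/(8A)}\le(1+\sqrt2e^{-t^2/(8A)})^n$. By Jensen's inequality,
\begin{equation}\label{subg}
\E\Psi_t(\xi)\le12An\,e^{-t^2/(8A)}.
\end{equation}
The truncated fourth moments are at most $Ce^{-c'\lambda^2}$. The first claim follows because $n\le Ne^\ell$ and $\lambda^2/\ell\to\infty$.

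In case (H), put $L=\lambda/\log\lambda$ and let $\xi_i'$ be the centered version of $\xi_i\ind\{|\xi_i|\le L\}$. By Hoeffding's lemma, \eqref{subg} applies to $\xi'$ with $L^2$ in place of $A$. Also $\E\Psi_t(\xi-\xi')\le\E\norm{\xi-\xi'}_2^2\le AnL^{2-q}$. By \eqref{subadd},
\[\lambda^2\E\Psi_{c\lambda}(\xi)\le Cn\big(\lambda^4e^{-c'\log^2\lambda}+\lambda^{4-q}\log^{q-2}\lambda\big)=o(N).\]
The truncated fourth moments are at most $A(c\lambda)^{4-q}=o(1)$.

Finally, the fourth moments are bounded in both cases. Hence $\norm{\Pi\xi}_2^2$ has mean $k$ and variance at most $C\sum_{i,j}\Pi_{ij}^2=Ck$.
\end{proof}

\begin{lemma}\label{fixedK}
Let $K$ be fixed and let the $x_i$ be i.i.d.\ from a fixed law with $\Sigma$ positive definite. There are $\eta,C>0$ such that, w.p.a.\ 1, $|(Md)_i|\le C\norm{x_i}_2$ for all $i$ and, for all $|S|\le\eta n$, $z\in\R^n$ and $Z\in\{W,X\}$,
\[\sum_{i\in S}x_ix_i^\top\preceq\tfrac12X^\top X,\qquad \RSS_\emptyset(z|Z)-\RSS_S(z|Z)\le2\norm{(M_Zz)_S}_2^2.\]
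\end{lemma}

\begin{proof}
The first claim holds because the OLS coefficient of $d$ on $W$ converges. Next,
\[\frac1n\sum_{i\in S}\norm{x_i}_2^2\le\eta L^2+\frac1n\sum_{i=1}^n\norm{x_i}_2^2\ind\{\norm{x_i}_2>L\}.\]
Choose $L$ large, then $\eta$ small, and use $X^\top X/n\to\Sigma$. This gives the matrix inequality, which implies that all eigenvalues of $(M_Z)_{SS}$ are at least $1/2$. The drop in the residual sum of squares equals $(M_Zz)_S^\top((M_Z)_{SS})^{-1}(M_Zz)_S$, so the last claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{suff}}

In case (i), $\Psi_t(d)=\Psi_t(v)$. Apply Lemma \ref{regular} conditionally on $W$. Its last claim shows that the ratio of $s$ to the scale of $v$ tends to $1$. Its first claim then gives \eqref{design}.

In case (ii), $s$ converges to a positive constant. For large $n$, sets with $|S|>\eta n$ do not contribute to $\Psi_{c\lambda}(d/s)$, because $\norm{\Pi_Sd/s}_2^2\le N$. By Lemma \ref{fixedK}, w.p.a.\ 1,
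\[\lambda^2\Psi_{c\lambda}(d/s)\le\lambda^2\sum_i\big(C\norm{x_i}_2^2-c^2\lambda^2\big)_+\le C\sum_i\norm{x_i}_2^4\ind\{\norm{x_i}_2>c'\lambda\}.\]
The last sum is $o_P(n)$. \qed

\section{Proof of Theorem \ref{main}}\label{appB}

\subsection{The gap between the profile and least squares}

For $z\in\R^n$, define
\[D(z)=\min_\alpha\Big\{\norm{M\alpha}_2^2-2z^\top M\alpha+\sum_i\pen(\alpha_i)\Big\}.\]
This function is even and depends only on $Mz$. Minimizing over $\gamma'$ first shows that
\begin{equation}\label{decomp}
\phi(t)=\norm{M_Xy}_2^2+V(t-\ols)^2+D(y-td).
\end{equation}
Let $\widehat\alpha$ be a minimizer in the definition of $D(z)$, and put $g(z)=M\widehat\alpha$. As a minimum of affine functions, $D$ is concave, and
\begin{equation}\label{concave}
D(z')-D(z)\le-2(z'-z)^\top g(z),\qquad-2\norm{Mz}_2\norm{g(z)}_2\le D(z)\le0 .
\end{equation}
Since $\rho(r)\ge\min(r^2,\tau^2)$, for every $t$ there is also a set $S$ such that
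\begin{equation}\label{capped}
\norm{(M-\Pi_S)(y-td)}_2^2+\tau^2|S|\le\phi(t).
\end{equation}

\begin{lemma}\label{grad}
For all $z$ and $i$, $|g_i(z)|\le\tau+|(Mz)_i|$ and $\norm{g(z)}_2^2\le28\,\Psi_{\tau/6}(z)$.
\end{lemma}

\begin{proof}
The penalty is $2\tau$-Lipschitz. Optimality in $\alpha_i$ therefore gives $|(Mz)_i-g_i|\le\tau$.

For the second claim, let $S=\{i:|\widehat\alpha_i|>\tau\}$ and $T=\{i:|(Mz)_i|>\tau/4\}$. Let $\alpha'$ be $\widehat\alpha$ with its entries in $S$ set to zero. The vector $M(\widehat\alpha-\alpha')$ is in the range of $\Pi_S$ and has norm at most $\norm g_2+\norm{\alpha'}_2$. Using $D(z)\le0$ and $\pen(x)\ge\tau\min(|x|,\tau)$, we get
\begin{align*}
\norm g_2^2+\tau^2|S|+\tau\norm{\alpha'}_1&\le2z^\top M(\widehat\alpha-\alpha')+2(Mz)^\top\alpha'\\
&\le2\norm{\Pi_Sz}_2\big(\norm g_2+\norm{\alpha'}_2\big)+\frac\tau2\norm{\alpha'}_1+2\norm{(Mz)_T}_2\norm{\alpha'}_2 .
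\end{align*}
Now use $\norm{\alpha'}_2^2\le\tau\norm{\alpha'}_1$ and $2xy\le2x^2+y^2/2$. This gives
\[\tfrac12\norm g_2^2\le6\norm{\Pi_Sz}_2^2-\tau^2|S|+4\norm{(Mz)_T}_2^2\le6\Psi_{\tau/6}(z)+4\norm{(Mz)_T}_2^2 .\]
By \eqref{coord} and the definition of $T$,
\[\norm{(Mz)_T}_2^2\le\Psi_{\tau/6}(z)+\tau^2|T|/36\le\Psi_{\tau/6}(z)+\tfrac49\norm{(Mz)_T}_2^2.\]
Hence $\norm{(Mz)_T}_2^2\le2\Psi_{\tau/6}(z)$, and the claim follows.
\end{proof}

The value of $D$ may be far larger than $\sqrt N$ in absolute value. The next lemma shows that it nearly cancels between the two ends of the chord. This is the only place where symmetry is used.

\begin{lemma}\label{cancel}
Let $W$, $\tau$ and $u\in\R^n$ be nonrandom, with $\norm{Mu}_2^2\le n\tau^2$. Let $\xi$ have independent symmetric entries with $\E\xi_i^2\le\tau^2$, and put $\mu=\max_i\E[\xi_i^4\ind\{|\xi_i|>\tau\}]$. For a universal constant $C$,
\[\E\big[D(u+\xi)-D(u-\xi)\big]^2\le C\tau^2\big(\Psi_{\tau/12}(u)+\E\Psi_{\tau/12}(\xi)\big)+Cn\mu .\]
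\end{lemma}

\begin{proof}
Put $z=u+\xi$ and condition on $|\xi_1|,\dots,|\xi_n|$. The variables $D(u+\xi)$ and $D(u-\xi)$ have the same conditional law. Their mean squared difference is therefore at most four times the conditional variance of $D(z)$.

For a function $f$ of independent fair signs, the Efron--Stein inequality gives $\mathrm{var}(f)\le\frac12\sum_i\E(f^{(i)}-f)_+^2$, where $f^{(i)}$ is obtained by reversing the $i$-th sign \citep[Chapter 3]{BLM}. By \eqref{concave}, reversing $\xi_i$ increases $D(z)$ by at most $4|\xi_ig_i(z)|$. The quantity to be bounded is thus at most $32\,\E\sum_i\xi_i^2g_i(z)^2$.

Write $(Mz)_i=M_{ii}\xi_i+\chi_i$. The variable $\chi_i$ is independent of $\xi_i$, and $\sum_i\E\chi_i^2\le\norm{Mu}_2^2+n\tau^2\le2n\tau^2$. If $|\xi_i|>\tau$, Lemma \ref{grad} gives $|g_i|\le2|\xi_i|+|\chi_i|$. Therefore
\[\sum_i\xi_i^2g_i^2\le28\tau^2\Psi_{\tau/6}(z)+\sum_i\xi_i^2\ind\{|\xi_i|>\tau\}\big(8\xi_i^2+2\chi_i^2\big).\]
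The last sum has expectation at most $8n\mu+2(\mu/\tau^2)\,2n\tau^2=12n\mu$. We conclude with \eqref{subadd}.
\end{proof}

\subsection{End of the proof of Theorem \ref{main}}

\emph{Step 1: scales.} By Lemma \ref{regular}, $\norm{M\epsilon}_2^2$ and $\norm{M_X\epsilon}_2^2$ are both $N\sigma^2(1+o_P(1))$. In both cases of Assumption \ref{dist}, we also have $V=Ns^2(1+o_P(1))$ and
\begin{equation}\label{small}
\lambda^2\Psi_{c\lambda}(\epsilon/\sigma)+\lambda^2\Psi_{c\lambda}(d/s)=o_P(N)\quad\text{for every fixed }c>0.
\end{equation}
Deleting the outliers shows that
\[V\ \ge\ \min_{|S|\le m}\RSS_S(d^*|W^*)\ \ge\ \min_{|S|\le2m}\RSS_S(d|W)\ \ge\ V-s^2\big(\Psi_\lambda(d/s)+2m\lambda^2\big).\]
The same argument applies to the regression of $y^*$ on $X^*$, if Lemma \ref{regular} is used with $X$ in place of $W$. Hence
\begin{equation}\label{pilot}
\log(\widetilde\sigma/\sigma)=O_P(1),\qquad\log(\widetilde s/s)=O_P(1).
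\end{equation}
From here on, we use only \eqref{pilot} and the fact that $\widetilde\sigma$ and $\widetilde s$ are powers of two.

Replace $(y,d,\tau,a)$ by $(y/\sigma,d/s,\tau/\sigma,as/\sigma)$, so that $\sigma=s=1$. Outside an event of arbitrarily small probability, $(\tau,a)$ belongs to a list of bounded length, on which $\tau/\lambda$ and $a$ are bounded away from $0$ and $\infty$. The list is a function of $X$ in case (a) and is nonrandom in case (b). By a union bound, it suffices to treat one entry of the list. All the probabilistic bounds below concern the clean sample only. They therefore apply simultaneously to all contaminations and all solutions of \eqref{est}.

\emph{Step 2: localization.} By \eqref{sens} and \eqref{est}, w.p.a.\ 1,
\[\phi(t_0)\le\phi(\theta)+2\Delta\le\norm{M\epsilon}_2^2+2\Delta\le2N.\]
Take $S$ as in \eqref{capped} with $t=t_0$. Then
\[\norm{\Pi_Sd}_2^2\le\Psi_{\tau/2}(d)+\tau^2|S|/4\le o_P(N)+N/2,\]
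so that $\norm{(M-\Pi_S)d}_2\ge\sqrt N/2$ w.p.a.\ 1. Applying \eqref{capped} again gives $|t_0-\theta|\sqrt N/2\le\sqrt{2N}+\norm{M\epsilon}_2$. Hence, for a constant $B$, the points $\theta\pm a$ and $\widehat\theta\pm a$ lie in $[\theta-B,\theta+B]$ w.p.a.\ 1.

\emph{Step 3: shape of the profile.} Lemma \ref{grad}, \eqref{subadd} and \eqref{small} show that $\norm{g(y-td)}_2=o_P(\sqrt N)$, uniformly over $|t-\theta|\le B$. By \eqref{concave}, uniformly on this interval,
\begin{equation}\label{shape}
|D(y-td)|=o_P(N),\qquad|D(y-td)-D(y-t'd)|\le o_P(N)\,|t-t'| .
\end{equation}

\emph{Step 4: the chord.} By \eqref{decomp},
\begin{equation}\label{chord}
\phi(t+a)-\phi(t-a)=4aV(t-\ols)+U(t),
\end{equation}
where $U(t)=D(y-(t+a)d)-D(y-(t-a)d)$. Because $D$ is even,
\[U(\theta)=D(\epsilon-ad)-D(\epsilon+ad)=D(ad-\epsilon)-D(ad+\epsilon).\]
In case (a), apply Lemma \ref{cancel} given $X$, with $(u,\xi)=(ad,\epsilon)$. In case (b), apply it given $(W,\epsilon)$, with $(u,\xi)=(\epsilon,av)$. Its hypotheses hold w.p.a.\ 1 because $\tau\to\infty$. Its bound is $o_P(N)$ by \eqref{small} and Lemma \ref{regular}. Thus $U(\theta)=o_P(\sqrt N)$.

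At $t=\widehat\theta$, the left side of \eqref{chord} is at most $2\Delta=o(\sqrt N)$ in absolute value. Together with \eqref{shape}, this yields
\[4aV|\widehat\theta-\ols|\le o_P(\sqrt N)+o_P(N)\big(|\widehat\theta-\ols|+|\ols-\theta|\big).\]
Since $\ols-\theta=O_P(N^{-1/2})$, we obtain $\widehat\theta-\ols=o_P(N^{-1/2})$.

\emph{Step 5: studentization.} Inserting \eqref{sens}, \eqref{decomp} and \eqref{shape} in \eqref{se} gives $\widehat V=V+o_P(N)$ and $\widehat\sigma^2=1+o_P(1)$. Finally, $\sqrt V(\ols-\theta)=\sum_i(Md)_i\epsilon_i/\sqrt V$. By \eqref{coord}, $\norm{Md}_\infty^2\le\Psi_\lambda(d)+\lambda^2=o_P(V)$. The errors have bounded fourth moments, so Lyapunov's central limit theorem applies conditionally on $X$. \qed

\section{Proof of Theorem \ref{lower}}\label{appC}

Suppose that $T_n$ exists. Its convergence holds along every sequence of parameters and contaminations, so it is uniform over them. Then $\Prob(T_n\le0)\to1/2$ uniformly when $\theta=0$. The upper limit of this probability is less than $1/2$ when $\sqrt V\theta/\sigma$ exceeds a positive constant w.p.a.\ 1. We construct two mixtures of models, one of each type, under which the observed data have total variation distance tending to $0$. This is a contradiction. By passing to a subsequence, we may assume that $m\ge c\sqrt N/\ell$ and that $n/N$ is either bounded or divergent.

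\subsection{The case where $n/N$ is bounded}

We use the usual two-point argument \citep{CGR}. Here $m\ge c'\sqrt n$. Take $\Sigma$ equal to the identity, $\sigma=1$, $\gamma=0$ and $\theta\in\{0,c'/\sqrt n\}$. Given $x_i$, the two laws of $y_i$ have total variation distance at most $c'|d_i|/\sqrt{2\pi n}$. Couple them optimally, independently across $i$. The number of disagreements is binomial with mean at most $c'\sqrt n/2$, so it is at most $m$ w.p.a.\ 1. The adversary can therefore turn the first sample into the second one w.p.a.\ 1. Since $V/N\to1$ in probability, the two models are of the required types.

\subsection{The case where $n/N\to\infty$}

Here outliers will imitate an increase in variance. We compare the two laws by a second moment calculation, as is done for sparse detection problems by \citet{ITV}. Put
\[N_1=N+1,\qquad k=\lceil c\sqrt N/\ell\rceil\le m,\qquad h=\frac{c\sqrt N}{2N_1}.\]
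Then $k=o(\sqrt N)$, $2hN_1/k\le\ell$ and $h^2N_1\to c^2/4$. Let $W$ and the vectors $\xi,\xi',\xi''\in\R^n$ have independent standard Gaussian entries. Independently, let $\alpha$ equal $\sqrt{hn/k}$ on a uniformly random set of $k$ indices, and $0$ elsewhere. The observed data are $W$ and
\[d^*=W\pi+\xi+\nu/\sqrt2,\qquad y^*=W\pi'+\xi'+\nu/\sqrt2 .\]
Under hypothesis $0$, $\nu=\alpha$. This is a Gaussian model with $\theta=0$ and $k$ outliers. Under hypothesis $1$, $\nu=\sqrt h\,\xi''$. This is a Gaussian model without outliers, in which $\theta=h/(2+h)$ and $\sqrt V\theta/\sigma\to c/4$ in probability.

Draw the entries of $\pi$ and $\pi'$ independently from $\mathcal N(0,R^2)$. The data are equivalent to $(W,Md^*,My^*)$ together with the OLS coefficients of $d^*$ and $y^*$ on $W$. These coefficients are $(\pi,\pi')$ plus a shift that does not involve $(\pi,\pi')$. For fixed $n$, removing the shift changes the joint law by $o(1)$ in total variation as $R\to\infty$, by dominated convergence. Taking $R=R_n$ large enough, it thus suffices to compare the two laws of $(W,Md^*,My^*)$.

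Given $W$, the vector $M(d^*-y^*)$ is independent of $M(d^*+y^*)$ and has the same law under both hypotheses. The vector $z=M(d^*+y^*)/\sqrt2$ is a standard Gaussian vector on the range of $M$, shifted by $M\nu$. This range has dimension $N_1$. Under hypothesis $j$, the density of $z$ with respect to the unshifted law is
\[f_j=\E_\nu\exp\big(z^\top M\nu-\norm{M\nu}_2^2/2\big).\]
Integrating over the unshifted law and over $W$ gives $\E f_jf_{j'}=\E\exp(\nu^\top M\nu')$, where $\nu$ and $\nu'$ are independent draws from hypotheses $j$ and $j'$. We will show that $\E(f_0-f_1)^2\to0$, which is enough.

The matrix $\E M$ is $N_1/n$ times the identity, and $\norm\alpha_2^2=hn$. Gaussian integration and Jensen's inequality give
\begin{equation}\label{moments}
\E f_1^2=(1-h^2)^{-N_1/2},\qquad\E f_0f_1=\E\exp(h\,\alpha^\top M\alpha/2)\ge\exp(h^2N_1/2).
\end{equation}
To bound $\E f_0^2$, realize $M$ as the projector on the row space of an $N_1\times n$ standard Gaussian matrix $\Phi$. Rotational invariance gives $\E[\Phi^\top\Phi\,|\,M]=nM$. Let $\alpha'$ be an independent copy of $\alpha$, let $J$ be the size of the intersection of their supports, and put $\varrho=J/k$. The product of two standard normal variables with correlation $\varrho$ has moment generating function $((1-h\varrho)^2-h^2)^{-1/2}$ at $h$. For small $h$,
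\[(1-h\varrho)^2-h^2\ge(1-h^2)e^{-4h\varrho}.\]
Jensen's inequality, applied conditionally on $(M,\alpha,\alpha')$, now yields
\[\E f_0^2\le\E\exp\big((\Phi\alpha)^\top\Phi\alpha'/n\big)\le(1-h^2)^{-N_1/2}\,\E e^{2hN_1J/k}\le(1-h^2)^{-N_1/2}\,\E e^{\ell J}.\]
The moment generating function of the hypergeometric variable $J$ is at most that of a binomial variable with parameters $k$ and $k/n$ \citep[Theorem 4]{H63}. Hence
\[\E e^{\ell J}\le\exp(k^2e^\ell/n)=\exp(ek^2/N)\to1.\]
Both right sides in \eqref{moments} tend to $e^{c^2/8}$, and so does our upper bound on $\E f_0^2$. Therefore $\E(f_0-f_1)^2\to0$. \qed

\section{Proofs of Theorem \ref{finite} and Corollary \ref{cor}}\label{appD}

\emph{Proof of Theorem \ref{finite}.} Let $e=M_Xy$ and $u_0=t_0-\ols$. Since $\RSS_S(e|W)\ge\RSS_S(y|X)$, we have $\norm{\Pi_Se}_2^2\le L_y^2|S|$ for all $S$. By \eqref{sens}, \eqref{est} and \eqref{capped}, there is a set $S$ such that
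\begin{equation}\label{loc}
\norm{(M-\Pi_S)(e-u_0d)}_2^2+\tau^2|S|\le\phi(\ols)+2\Delta\le\norm e_2^2+2\Delta .
\end{equation}
The first term is at least $\RSS_S(y|X)\ge\norm e_2^2-L_y^2|S|$. Hence $|S|\le4\Delta/\tau^2$, and so $\norm{\Pi_Sd}_2^2\le L_d^2|S|\le\Delta/a^2\le V/4$. The first term of \eqref{loc} is then also at least
\[\norm e_2^2+u_0^2V-2\norm{\Pi_Se}_2^2-2u_0^2\norm{\Pi_Sd}_2^2\ge\norm e_2^2+u_0^2V/2-2L_y^2|S|.\]
It follows that $u_0^2\le4\Delta/V\le a^2$. The points $\widehat\theta$ and $\widehat\theta\pm a$ are thus within $3a$ of $\ols$.

For $|u|\le3a$ and every $S$, we have $\norm{\Pi_S(e-ud)}_2\le(L_y+3aL_d)\sqrt{|S|}\le\tau\sqrt{|S|}/6$. Lemma \ref{grad} and \eqref{concave} give $D(e-ud)=0$, that is, $\phi(\ols+u)=\norm e_2^2+Vu^2$. By \eqref{sens} and \eqref{est}, $4aV|\widehat\theta-\ols|\le2\Delta$. The other two bounds follow from \eqref{sens}, \eqref{se} and $V(\widehat\theta-\ols)^2\le\Delta/16$. \qed

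\medskip
\emph{Proof of Corollary \ref{cor}.} Use Lemma \ref{fixedK} for $|S|\le\eta n$. For larger sets, bound the drop by the whole residual sum of squares. W.p.a.\ 1, this gives
\[L_y\le C\norm{M_X\epsilon}_\infty=O_P(\lambda_0),\qquad L_d\le C\norm X_\infty.\]
So $\tau\ge18(L_y+aL_d)$ w.p.a.\ 1. Next, $V/n$ has a positive limit and $\Delta\le40r_n^3np\lambda_0^2$. If $r_n$ grows slowly enough,
\[\frac{\Delta}{aV}=O_P\big(r_n^3p\lambda_0\norm X_\infty\big)=o_P(n^{-1/2}).\]
W.p.a.\ 1, $2\le\lambda_0\le2\sqrt n$ and $c\le\norm X_\infty\le C\sqrt n$. Hence $a$ and $1/a$ are both $O_P(\sqrt n)$, which gives $\Delta=o_P(n)$ and $\Delta/a^2=o_P(V)$. Theorem \ref{finite} applies w.p.a.\ 1, and the claims follow from the usual limit theory for OLS on the clean sample. \qed

\section{Proofs for the algorithm}\label{appE}

\subsection{Proof of Lemma \ref{compsuff}}

Assumption \ref{comp} depends only on the column space of $X$, so we may take $\Sigma$ to be the identity.

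For fixed $K$, part (i) follows from Lemma \ref{fixedK}. For part (ii), let $X'$ be $X$ with the rows of norm greater than $n^{1/4}$ set to zero. Put $H=X'X'^\top/n$ and $E=X(X^\top X)^{-1}X^\top-H$. Then $\norm H_\infty\le n^{-1/2}$. Since $\norm{X-X'}_2^2=o_P(n)$ and $X^\top X/n$ tends to the identity, $\norm E_\op=o_P(1)$ and $\norm H_\op=O_P(1)$.

Now let $X$ be Gaussian. The singular values of a $k\times K$ standard Gaussian matrix lie within $\sqrt K+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ \citep[Corollary 5.35]{V10}. There are at most $(e/\eta)^{\eta n}$ sets $S$ with $|S|\le\eta n$. For small $\eta$, a union bound shows that, w.p.a.\ 1, all the matrices $X_{S^c}$ have their singular values in $[c\sqrt n,C\sqrt n]$. This proves (i).

For (ii), we threshold entries, an idea used for sparse principal components by \citet{DM}. Partition the rows into a bounded number of blocks $T$ of size at most $\eta n$. Define $Q$ by $Q_{TT}=0$ and
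\[Q_{TT^c}=X_T(X_{T^c}^\top X_{T^c})^{-1}X_{T^c}^\top.\]
Then $QX=X$ and $\norm Q_\op=O_P(1)$. Put $L=(\sqrt n/m)^{1/2}\to\infty$ and $f(x)=\mathrm{sign}(x)(|x|-L)_+$. Let $E=f(\sqrt nQ)/\sqrt n$ entrywise, and $H=Q-E$. Then $m\norm H_\infty\le1/L$. It remains to show that $\norm E_\op=o_P(1)$.

Fix a block and condition on $X_{T^c}$, whose singular values we may assume to be at least $c\sqrt n$. The entries of $Y=\sqrt nQ_{TT^c}$ are jointly Gaussian and centered, with a covariance matrix of bounded operator norm. Let $Y'$ be an independent copy of $Y$. We use the interpolation of Maurey and Pisier, $Y_u=Y\sin u+Y'\cos u$ for $u\in[0,\pi/2]$. The pair formed by $Y_u$ and its derivative has the law of $(Y,Y')$. Let $B_{ij}=\ind\{|Y_{ij}|>L\}$, and let $\circ$ denote the entrywise product. Since $\E f(Y)=0$,
\[\E\norm{f(Y)}_\op\le\E\norm{f(Y)-f(Y')}_\op\le\frac\pi2\E\norm{B\circ Y'}_\op\le C\,\E\norm{B\circ\Xi}_\op ,\]
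where $\Xi$ is an independent standard Gaussian matrix. The last step is Jensen's inequality, because a constant multiple of $\Xi$ has the law of $Y'$ plus an independent centered Gaussian matrix. The same comparison gives $\E\norm Y_\op\le C\sqrt n$.

If a zero-one matrix $B$ has at most $n$ rows and columns, with at most $r$ ones in each, then $\E\norm{B\circ\Xi}_\op\le C(\sqrt r+\sqrt{\log n})$ \citep[Theorem 3.1]{BvH}. Given $Y$, we can take $r=\norm Y_\op^2/L^2$. Hence
\[\E\norm{f(Y)}_\op/\sqrt n\le C\big(1/L+\sqrt{\log(n)/n}\big)\to0.\]
Summing over the blocks completes the proof. \qed

\subsection{Proof of Theorem \ref{algo}}

Let $O$ be the set of outliers and $G$ its complement. All statements below hold w.p.a.\ 1. Assumption \ref{comp}(i) implies $N\ge\lfloor\eta n\rfloor$. We normalize $\sigma=s=1$ as before.

\emph{Step 1: screening.} Let $Q=H+E$ be given by Assumption \ref{comp}(ii). We have $\norm{Q_{OO}}_\op\le m\norm H_\infty+\norm E_\op=o_P(1)$, so $J=\sum_{j\ge0}Q_{OO}^j$ has operator norm at most $2$. From $QX=X$, we get $X_O=JQ_{OG}X_G$, and then
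\[X_G=(Q_{GG}+Q_{GO}JQ_{OG})X_G .\]
Write the matrix in parentheses as $H'+E'$, with $H'=H_{GG}+H_{GO}JH_{OG}$. Every term of $E'$ contains a block of $E$, so $\norm{E'}_\op=o_P(1)$. Also $\norm{H'}_\op=O_P(1)$ and $\norm{H'}_\infty\le\norm H_\infty+2m\norm H_\infty^2=o_P(1/m)$. Padding $H'$ and $E'$ with zeros shows that the indicator of $G$ is feasible. The optimal value is thus at least $n-m$, and $|I^c|\le2m$.

Now let $(\omega,H,E)$ be the optimal solution. The constraints give $H=\Omega^{1/2}\bar H\Omega^{1/2}$ and $E=\Omega^{1/2}\bar E\Omega^{1/2}$, where
\[\norm{\bar H}_\op\le b^{1/4},\qquad\norm{\bar H}_\infty\le1/(4m),\qquad\norm{\bar E}_\op\le1/4,\]
and the rows and columns with $\omega_i=0$ vanish. For $h\in\R^K$, the vector $z=\Omega^{1/2}X^*h$ satisfies $z=(\bar H+\bar E)z$. Hence $\norm{z_O}_2\le\norm{z_O}_2/2+2b^{1/4}\norm{z_G}_2$. Since $\norm{z_G}_2\le\norm{Xh}_2$, it follows that
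\begin{equation}\label{gram}
X_I^{*\top}X_I^*\preceq C\sqrt b\,X^\top X .
\end{equation}

\emph{Step 2: starting values.} For $h\in\R^K$, let $S$ consist of $I^c\cup O$ and of the indices of the $\lfloor\eta n/2\rfloor$ largest values of $|x_i^\top h|$. Outside $S$, we have $|x_i^\top h|\le\norm{Xh}_2\sqrt{2/(\eta n)}$. Assumption \ref{comp}(i) and \eqref{gram} therefore give, for all $h$,
\[\sum_{i\in I\cap G}|x_i^\top h|\ge c\sqrt n\norm{Xh}_2,\qquad\sum_{i\in I\cap O}|x_i^{*\top}h|\le C\sqrt m\,b^{1/4}\norm{Xh}_2=o(\sqrt n)\norm{Xh}_2 .\]
Take $h=\check\beta-\beta$ and compare the LAD objective at $\check\beta$ and at $\beta$. The first sum then exceeds the second by at most $2\norm\epsilon_1$. Hence $\norm{X(\check\beta-\beta)}_2\le C\norm\epsilon_2=O_P(\sqrt n)$, and in particular $\check\theta-\theta=O_P(1)$. The same argument, with $Md$ in the role of $\epsilon$, gives $\norm{d-W\check\pi}_2\le C\sqrt V$.

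Each trimmed sum of squares used by the algorithm is at least the minimum it replaces. These sums are at most $\norm{y-X\check\beta}_2^2$ and $\norm{d-W\check\pi}_2^2$, respectively. Thus \eqref{pilot} holds.

\emph{Step 3: convergence.} Consider one run of the iteration. Let $r(\zeta)=z-Z\zeta$ be the residual vector on the clean sample. It always has the form $\epsilon+Xh$. Suppose that the starting point satisfies
\begin{equation}\label{start}
\norm{r(\zeta^{(0)})}_2^2=O_P(n).
\end{equation}
Then $F(\zeta^{(0)})=O_P(n)$. If $F(\zeta)\le F(\zeta^{(0)})$, at most $F(\zeta^{(0)})/\tau^2=o_P(n)$ residuals in $I$ exceed $\tau$ in absolute value. Delete these rows and those in $I^c\cup O$. Assumption \ref{comp}(i) gives $\sqrt\kappa\norm{Xh}_2\le F(\zeta^{(0)})^{1/2}+\norm\epsilon_2$. So $\norm{r(\zeta)}_2^2=O_P(n)$ uniformly on this sublevel set, and hence on its convex hull $\mathcal C$.

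At every point of $\mathcal C$, all but $o_P(n)$ indices therefore lie in $I\cap G$ and have $|r_i|<\tau$. By \eqref{firm}, $\rho'$ is continuous and piecewise linear. Its slope is $2$ on $(-\tau,\tau)$ and lies in $[-2/(b-1),0]$ elsewhere. Let $\Gamma=Z_I^{*\top}Z_I^*$. Along segments of $\mathcal C$, the second derivative of $F$ is bounded below by the quadratic form
\[2\kappa Z^\top Z-\frac{2}{b-1}\Gamma\ \succeq\ 2\Big(\frac{\kappa}{C\sqrt b}-\frac1{b-1}\Big)\Gamma\ \succeq\ \frac4b\,\Gamma ,\]
where we used \eqref{gram} and $b\to\infty$. The set $\mathcal C$ contains a global minimizer of $F$. Hence, on $\mathcal C$,
\[F-\min F\le\frac b8\,\nabla F^\top\Gamma^{-1}\nabla F.\]
One iteration maps $\zeta$ to $\zeta-\Gamma^{-1}\nabla F(\zeta)/2$. Since $\rho''\le2$, it lowers $F$ by at least $\nabla F^\top\Gamma^{-1}\nabla F/4$. The iterates thus stay in $\mathcal C$, and each step multiplies $F-\min F$ by at most $1-2/b$. The final gap is $O_P(1/n)$, which is less than $\Delta_0=mb\tau^2$.

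\emph{Step 4: conclusion.} Step 2 gives \eqref{start} for the first run. Omitting the rows in $I^c$ lowers the objective by at most $2\Delta_0$, so $\phi^*(t_0)\le\min\phi^*+3\Delta_0$. Step 2 of the proof of Theorem \ref{main} then shows that $t_0-\theta=O_P(1)$. The other runs start from the clean residuals
\[y-X\check\beta-(t-\check\theta)(d-W\check\pi),\]
so \eqref{start} holds uniformly over the grid. Consequently, $-2\Delta_0\le\bar\phi-\phi^*\le\Delta_0$ on the grid.

By continuity, some $t\in[t_0-a,t_0+a]$ has $|\delta^*(t)|\le3\Delta_0$. By \eqref{decomp} and \eqref{shape}, $\phi$ is $O_P(n)$-Lipschitz on $[t_0-2a,t_0+2a]$. With \eqref{sens}, this shows that the grid point nearest to $t$ has $|\delta^*|\le7\Delta_0+O_P(1)\le8\Delta_0$. Replacing $\phi^*$ by $\bar\phi$ changes $\delta^*$ by at most $3\Delta_0$. The selected point therefore has $|\delta^*(\widehat\theta)|\le14\Delta_0\le\Delta$.

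The output thus satisfies \eqref{est} and \eqref{pilot}. Using $\bar\phi$ in \eqref{se} changes $N\widehat\sigma^2$ and $\widehat V$ by $O_P(\Delta_0)=o_P(N)$. The proof of Theorem \ref{main} now applies. \qed

\end{document}
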